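# THE PRICE OF THE STEP SIZE CONDITION: LOWER BOUNDS FOR SELF-ADAPTIVE DUAL ASCENT METHODS IN LINEARLY CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive dual ascent methods accept a step when a secant ratio is at most a constant $v$. This condition has been relaxed in the hope of faster convergence. We bound what any such method can achieve when its subproblem has no proximal term. For every fixed $v$ and large $\kappa$, we construct a strongly convex quadratic program over the non-negative orthant with dual condition number at most $\kappa$. On it, every sequence of steps that pass the test, or merely do not decrease the dual function, needs $\Omega(\kappa^{3/4})$ steps to halve the dual gap. This holds even if the steps are chosen with full knowledge of the problem. Without the orthant, $O(\sqrt\kappa)$ such steps suffice. We then prove a transfer theorem for smooth dual functions with quadratic growth outside a ball. Whatever unrestricted step sizes gain in the lower complexity exponent, an Armijo condition forfeits at least half of it. Never falling below the initial dual value already forfeits at least a third.

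**Keywords.** Dual ascent method, Self-adaptive step size, Non-negative orthant, Line search, Lower complexity bound.

## 1. Introduction

We study the linearly constrained problem

$$\min\{f(w)\mid Aw=b,\ w\in\mathcal X\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, the set $\mathcal X$ is closed and convex, and $f$ is closed and $\sigma$-strongly convex. The main case is $f(w)=\frac12w^TMw+q^Tw$ with $\mathcal X=\mathbb R^n_+$. The dual function and its negative are

$$G(z)=\min_{w\in\mathcal X}\{f(w)-z^T(Aw-b)\},\qquad \phi=-G.\tag{1.2}$$

If $w(z)$ denotes the minimizer in (1.2), then $\nabla\phi(z)=Aw(z)-b$. The function $\phi$ is convex and $L$-smooth (its gradient is $L$-Lipschitz) with $L=\|A\|^2/\sigma$. When $\phi$ is also $\mu$-strongly convex, we call $L/\mu$ the dual condition number.

The dual ascent method (DAM) is

$$z^{k+1}=z^k-\beta_k(Aw^k-b),\qquad w^k=w(z^k).\tag{1.3}$$

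The Uzawa method [2] takes a constant step size. The self-adaptive methods of Zhang [14] and of Shen, Liu, Zuo and Zhang [10] adjust $\beta_k$ during the run. In the form used by Shen, Xu, Liu and Peng [11], a trial step is accepted when

$$r_k:=\frac{\beta_k(z^k-z^{k+1})^TA(w^k-w^{k+1})}{\|z^k-z^{k+1}\|^2}\le v.\tag{1.4}$$

For quadratic objectives, [10, 11] relax the step size condition with the aim of faster convergence, and [11] allows every $v<2$. The authors of [11] single out non-negativity constraints as an obstacle for the method of [10], and they add a logarithmic-quadratic proximal (LQP) term to deal with them. This raises two questions. How much speed can be gained by relaxing (1.4) and choosing the steps well? Does the orthant change the answer?

Step sizes alone can accelerate (1.3), which is gradient descent on $\phi$. The silver schedule of Altschuler and Parrilo [1] has error $O(N^{-1.2715})$ after $N$ steps. Following the lower bound of Ma and Chen [7], its exponent $\log_2(1+\sqrt2)$ was proved optimal among predetermined non-negative schedules [13, 6]. Adaptive and randomized steps do better [3, 16], and an expected error $O(N^{-1.3608})$ is reported in [17]. The lower bounds just cited build a hard function for a schedule known in advance, so they do not apply to self-adaptive rules. For arbitrary rules, the lower bound we know from the literature is the classical $\Omega(N^{-2})$, or $\Omega(\sqrt\kappa)$ iterations [8].

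We prove two results about (1.3).

1. On a quadratic program over the orthant, any sequence of steps that satisfy (1.4) with a fixed $v$, or do not decrease $G$, needs $\Omega(\kappa^{3/4})$ iterations to halve the dual gap (Theorem 3.1). The worst-case error is therefore $\Omega(N^{-4/3})$, which is slower than the rate in [17]. If $G$ need only stay above its initial value, the bound is $\Omega(\kappa^{2/3})$.
2. On a class of dual functions with quadratic growth outside a ball, let $p$ be the lower complexity exponent of unrestricted step sizes. An Armijo condition raises this exponent to at least $(1+p)/2$. Staying above the initial dual value raises it to at least $(1+2p)/3$ (Theorem 3.2). The value of $p$ is unknown, but $p<1$, so both losses are polynomial.

In each result, one problem defeats all admissible step sequences at once. Thus the rule may be randomized, use unlimited line searches, or know the solution. We make no claim about subproblems that contain an LQP term.

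The closest earlier argument is that of Tsai, Fatkhullin, Zhang and He [12]. They obtain the exponent $4/3$ for predetermined schedules that must be accurate at every stopping time, by balancing a polynomial estimate against a bound on long steps. We use the same balance. What is new is a fixed function that excludes long steps along every admissible trajectory. The relation $p\mapsto(1+p)/2$ also occurs for predetermined anytime schedules [15, 13]. Chains in which a long step activates the next component appear in [7, 13]. Our chain for Theorem 3.2 has to work without knowing the steps.

Section 2 collects definitions and elementary estimates. Section 3 proves the two theorems. Section 4 compares them with upper bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Step size conditions

Write $x_+=\max\{x,0\}$ and $\phi_{\min}=\min\phi$. A *path* is a sequence $z^{k+1}=z^k-\beta_kg^k$ with $g^k=\nabla\phi(z^k)$ and arbitrary $\beta_k>0$. For $g=\nabla\phi(z)\ne0$, put

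$$r(z,\beta)=\frac{g^T\big(g-\nabla\phi(z-\beta g)\big)}{\|g\|^2}.$$

Then the ratio in (1.4) is $r_k=r(z^k,\beta_k)$. Fix $c_0\in(0,1)$. We use three classes of paths.

- A path is *$v$-tested* if each step satisfies $r_k\le v$ or $\phi(z^{k+1})\le\phi(z^k)$.
- A path is *confined* if $\phi(z^k)\le\phi(z^0)$ for all $k$. This includes nonmonotone line searches such as [5].
- A path has *sufficient ascent* if each step satisfies $r_k\le1$ or the Armijo condition $\phi(z^k)-\phi(z^{k+1})\ge c_0\beta_k\|g^k\|^2$.

Exact line search has $r_k=1$. If $\phi$ is quadratic, the Armijo condition is (1.4) with $v=2(1-c_0)$.

**Lemma 1.** Let $\phi$ be convex and $L$-smooth.

(a) The function $r(z,\cdot)$ is non-negative and non-decreasing. If $r(z,\beta/2)>2$, then $\phi(z-\beta g)>\phi(z)$.

(b) On a path with sufficient ascent, $\|g^{k+1}-g^k\|^2\le\frac{2L}{c_0}\big(\phi(z^k)-\phi(z^{k+1})\big)$.

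*Proof.* The first assertion of (a) is the monotonicity of $\nabla\phi$. It gives

$$\phi(z-\beta g)-\phi(z)=\|g\|^2\int_0^\beta(r(z,s)-1)\,ds\ge\tfrac\beta2\|g\|^2\big(r(z,\beta/2)-2\big).$$

For (b), use the inequality [8, Theorem 2.1.5]

$$\tfrac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y).$$

If $r_k\le1$, take $(x,y)=(z^k,z^{k+1})$ and note that $(g^{k+1})^Tg^k\ge0$. If the Armijo condition holds, take $(x,y)=(z^{k+1},z^k)$. The right side is then at most $\beta_k\|g^k\|^2$, and (b) follows. □

### 2.2. Two elementary estimates

The first is a form of the classical extremal property of the Chebyshev polynomials [9].

**Lemma 2.** Let $H>0$ and $\lambda_j=\frac1H+\frac12(1-\cos\frac{j\pi}d)$ for $j=0,\dots,d$. Let $P(\lambda)=\prod_{k<N}(1-\beta_k\lambda)$, where $N\le d$ and all $\beta_k>0$. If $|P(\lambda_j)|\le Y$ for all $j$, then

$$\sum_{k<N}\frac{\beta_k}{H+\beta_k}\le\ln Y+\frac{3d}{\sqrt H}.$$

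*Proof.* The substitution $x=1-2(\lambda-1/H)$ sends $\lambda_j$ to $\cos(j\pi/d)$, where the Chebyshev polynomial $C_d$ equals $(-1)^j$. For $x>1$, the $j$-th Lagrange basis polynomial of these nodes has sign $(-1)^j$. Hence

$$P(-1/H)\le YC_d(1+4/H)\le Ye^{d\sqrt{8/H}}.$$

Take logarithms and use $\ln(1+x)\ge x/(1+x)$. □

For $E>0$, define the switch

$$\chi_E(x)=\int_0^x\min\{1,(s/E-1)_+\}\,ds.$$

It is non-negative and vanishes for $x\le E$. It has slope $1$ for $x\ge2E$ and satisfies $\chi_E(x)\ge x-2E$.

**Lemma 3.** If $u\ge0$ is convex and $1$-smooth, then $\|\nabla u\|^2\le2u$, and $\chi_E\circ u$ is convex and $5$-smooth.

*Proof.* We have $0\le u(x-\nabla u(x))\le u(x)-\frac12\|\nabla u(x)\|^2$. The composition is convex because $\chi_E$ is convex and non-decreasing. Its gradient $\chi_E'(u)\nabla u$ has local Lipschitz constant at most $1+\|\nabla u\|^2/E\le5$ where $u\le2E$, and at most $1$ elsewhere. □

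## 3. Two Lower Bounds for Self-Adaptive Dual Ascent Methods

Both proofs use the same function to rule out long steps. Throughout, $T$ is a sufficiently large sixth power of an integer, and

$$H\in\{T^{1/2},T^{2/3}\},\qquad K=\frac TH,\qquad \mu=\frac1{4T},\qquad \delta=\frac1{\sqrt{80K}},\qquad t_i=iH-2.$$

Let $\psi:\mathbb R\to\mathbb R$ be any convex $1$-smooth function such that

$$\psi=0\ \text{ on }(-\infty,0],\qquad \psi'\ge\delta\ \text{ on }[2\delta,\infty),\qquad \psi'\le2\delta.\tag{3.1}$$

Put $\omega(x)=\frac\mu2x^2+\frac12(|x|-8\delta H)_+^2$ and

$$\Phi_0(t,\xi)=-t+\frac\mu2t^2+\sum_{i=0}^{K-1}\Big[\psi\big(5\delta(t-t_i)-\xi_i\big)+\omega(\xi_i)\Big].\tag{3.2}$$

The coordinate $t$ acts as a clock. When it passes $t_i$, the coordinate $\xi_i$ starts moving toward a stiff wall at $8\delta H$. Some coordinate is always on its way to a wall, so a long step always hits one.

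Since $10\delta^2K=1/8$, the sum in (3.2) contributes between $0$ and $1/8$ to $\partial_t\Phi_0$. Using $0\le\psi(u)\le2\delta u_+$, we also get

$$\Phi_0(0,0)\le1,\qquad \Phi_0(3T,0)\le-\tfrac32T+1,\qquad \Phi_0\ge-t+\tfrac\mu2(t^2+\|\xi\|^2)\ge-2T.\tag{3.3}$$

**Lemma 4.** Let $\phi(t,\xi,y)=\Phi_0(t,\xi)+\Psi(t,y)$. Assume that $\Psi\ge0$ is convex and smooth, that $\Psi(0,0)\le1$, and that $0\le\partial_t\Psi\le1/8$ for $0\le t\le T$. Consider a path from the origin with $t^0,\dots,t^k\le T/2$. Put $z^+=z^k-\beta g^k$, and let $\gamma_i,\gamma_i^+$ be the values of $\partial_{\xi_i}\phi$ at $z^k,z^+$.

(a) For $l\le k$ we have $-1\le\partial_t\phi(z^l)\le-\frac12$. Thus $\beta_l/2\le t^{l+1}-t^l\le\beta_l$.

(b) There is an $i$ with $|\gamma_i|\ge\delta/2$.

(c) Let $\beta\ge80H$. Then $\gamma_i(\gamma_i-\gamma_i^+)\ge\beta\gamma_i^2/4$ if $|\gamma_i|\ge\delta/2$, and $\gamma_i(\gamma_i-\gamma_i^+)\ge-\delta^2$ otherwise.

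(d) If $\beta\ge88T/\sqrt H$, then $\phi(z^+)>\phi(0)$.

*Proof.* (a) For $0\le t\le T$ we have $-1\le\partial_t\phi\le-1+\frac14+\frac18+\frac18$. Now use induction on $l$.

(b) Choose $i$ with $2\le t^k-t_i<H+2$. We claim that

$$0\le\xi_i^l\le4\delta(t^l-t_i)_+\qquad(l\le k).\tag{3.4}$$

This holds for $l=0$. Suppose that it holds for some $l<k$. If $t^l\le t_i$, then $\xi_i^{l+1}=\xi_i^l=0$. Otherwise (a) gives $\beta_l\le2(H+2)\le1/\mu$. Also $\xi_i^l\le8\delta H$, so

$$\xi_i^{l+1}=(1-\beta_l\mu)\xi_i^l+\beta_l\psi'(\cdot)\in\big[0,\ \xi_i^l+4\delta(t^{l+1}-t^l)\big].$$

This proves (3.4). At $z^k$, the argument of $\psi$ is therefore at least $\delta(t^k-t_i)\ge2\delta$. Hence $\gamma_i\le-\delta+8\mu\delta H\le-\delta/2$.

(c) Write $\xi_i=\xi_i^k$. At every point, $\partial_{\xi_i}\phi-\omega'(\xi_i)\in[-2\delta,0]$. Since $\omega'$ is monotone, $\gamma_i(\gamma_i-\gamma_i^+)\ge-2\delta|\gamma_i|$. This settles the second case.

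Now let $|\gamma_i|\ge\delta/2$. Then $|\omega'(\xi_i)|\le5|\gamma_i|$, so

$$|\xi_i|\le8\delta H+5|\gamma_i|\le20H|\gamma_i|.$$

Thus $\xi_i^+=\xi_i-\beta\gamma_i$ has the sign of $-\gamma_i$, and

$$|\xi_i^+|-8\delta H\ge(\beta-36H)|\gamma_i|\ge\beta|\gamma_i|/2.\tag{3.5}$$

It follows that $-\gamma_i\gamma_i^+\ge\frac\beta2\gamma_i^2-2\delta|\gamma_i|\ge\frac\beta4\gamma_i^2$.

(d) Here $\beta\ge80H$, because $H\le T^{2/3}$. By (b), (3.5) and (3.2),

$$\phi(z^+)\ge-2T+\beta^2\delta^2/32>T>\phi(0).\qquad\square$$

### 3.1. Quadratic programs over the non-negative orthant

A $v$-tested path is also $v'$-tested for every $v'\ge v$, so we may assume $v\ge2$.

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Let $v\ge2$, and let $\kappa$ be sufficiently large in terms of $v$. In each of the cases (a) and (b) below, there is a problem (1.1) with

$$f(w)=\tfrac12w^TMw+q^Tw,\qquad M\succeq I,\qquad \mathcal X=\mathbb R^n_+,$$

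and with dual condition number at most $\kappa$, such that

$$\phi(z^N)-\phi_{\min}>\tfrac12\big(\phi(z^0)-\phi_{\min}\big)\tag{3.6}$$

holds

(a) for every $v$-tested path from $z^0=0$ and every $N\le c\,\kappa^{3/4}/v$;

(b) for every confined path from $z^0=0$ and every $N\le c\,\kappa^{2/3}$.

*Proof.* Let $T$ be the largest sixth power with $20T\le\kappa$. In case (a), put $H=T^{1/2}$ and $\bar\beta=5200vH$. In case (b), put $H=T^{2/3}$ and $\bar\beta=88H$. Let

$$d=\Big\lfloor\frac{T\sqrt H}{24\bar\beta}\Big\rfloor,\qquad Q(y)=\frac12\sum_{j=0}^d\lambda_j\Big(y_j-\frac1T\Big)^2,\qquad \hat\phi=\Phi_0+Q,$$

with $\lambda_j$ as in Lemma 2. Lemma 4 applies to $\hat\phi$. It suffices to construct a problem for which (3.6) holds whenever $N\le d$.

*Step 1: for $\hat\phi$, admissible steps are shorter than $\bar\beta$ until $t$ exceeds $T/2$.* In case (b), this is Lemma 4(d).

In case (a), let $t^0,\dots,t^k\le T/2$, and let $S$ be the sum of those $\gamma_i^2$ with $|\gamma_i|\ge\delta/2$. Since $K=H$, Lemma 4(b) gives $S\ge1/(320H)$. Therefore

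$$\tfrac14\le\|g^k\|^2\le1+\tfrac1{320}+S+\|\nabla Q(y^k)\|^2\le322HS+\|\nabla Q(y^k)\|^2.$$

Let $\beta\ge80H$ and $g^+=\nabla\hat\phi(z^k-\beta g^k)$. The coordinate $t$ contributes at least $-1/8$ to $(g^k)^T(g^k-g^+)$. By Lemma 4(c) and $\lambda_j\ge1/H$,

$$(g^k)^T(g^k-g^+)\ge\frac\beta4S+\frac\beta H\|\nabla Q(y^k)\|^2-\frac18-\frac1{80}.$$

Hence

$$r(z^k,\beta)\ge\frac\beta{1288H}-1.$$

In particular, $r(z^k,\bar\beta/2)>v\ge2$. By Lemma 1(a), every step of length at least $\bar\beta$ both violates (1.4) and increases $\hat\phi$.

*Step 2: realization as a quadratic program.* The term $-t$ is supplied by $b$. One non-negative variable supplies a one-sided square, because

$$\max_{w\ge0}\{uw-\tfrac12w^2\}=\tfrac12u_+^2.$$

Here $u$ is an affine function of $z$. Its linear part is a column of $A$, and its constant part goes into $q$. Two such variables supply a full square.

For each term $\psi$, we use two variables $w,w'\ge0$ with cost

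$$\tfrac12(w^2+w'^2)+\tfrac\rho2(w+w'-\delta)^2+\theta\delta w,\qquad \theta=\frac\rho{1+\rho},$$

where $\rho>0$ and $w'$ has a zero column in $A$. After minimization over $w'$, the cost has derivative $(1+\theta)w$ on $[0,\delta]$. Beyond $\delta$, its derivative is $(1+\theta)\delta+(1+\rho)(w-\delta)$. Up to an additive constant, the resulting dual term $\psi_\rho$ is therefore convex and $1$-smooth, and has the first two properties in (3.1). Moreover, $\psi_\rho'(u)\le2\delta$ for $u\le\rho\delta$.

Let $\phi$ be the negative dual function of this program, with the additive constant dropped. It is $\hat\phi$ with $\psi_\rho$ in place of $\psi$. We have $M\succeq I$, and $\phi$ is $\mu$-strongly convex. In particular, $\phi$ has a minimizer, so the program is feasible. For $z=(t,\xi,y)$,

$$\|A^Tz\|^2=2\mu t^2+\sum_i(5\delta t-\xi_i)^2+(2+2\mu)\|\xi\|^2+2\sum_j\lambda_jy_j^2\le5\|z\|^2.$$

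So the dual condition number is at most $5/\mu=20T\le\kappa$.

In $\hat\phi$, choose $\psi$ with $\psi'=\min\{\psi_\rho',2\delta\}$. Then $\phi\ge\hat\phi$. The function $\phi$ is $5$-smooth, and $\nabla\phi(0)$ is bounded independently of $\rho$. Hence all points reachable in at most $d$ steps of length at most $\bar\beta$ lie in an open ball that does not depend on $\rho$. Enlarge this ball to contain the point with $t=3T$, $\xi=0$ and all $y_j=1/T$. Fix $\rho$ so large that $\phi=\hat\phi$ on the ball.

To exclude all steps $\beta\ge\bar\beta$, it is enough to examine the trial length $\bar\beta/2$ in case (a), by Lemma 1(a), and $\bar\beta$ in case (b), by convexity. By induction, the conclusion of Step 1 holds for the first $d$ steps on $\phi$.

*Step 3: counting.* Suppose that (3.6) fails for some $N\le d$. By (3.3),

$$\phi(z^N)\le\tfrac12\big(2-\tfrac32T+1\big)<-T/2.$$

So $t^N>T/2$ and $Q(y^N)\le2T$. With $P$ as in Lemma 2, we have $y_j^N-1/T=-P(\lambda_j)/T$. Thus $P(\lambda_j)^2\le4HT^3\le T^4$ for all $j$.

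The steps taken until $t$ first exceeds $T/2$ are shorter than $\bar\beta$. By Lemma 4(a), their sum is at least $T/2$. Lemma 2 gives

$$\frac T{4\bar\beta}\le\sum_{k<N}\frac{\beta_k}{H+\beta_k}\le2\ln T+\frac{3d}{\sqrt H}\le2\ln T+\frac T{8\bar\beta}.$$

This is impossible for large $T$. □

**Remark 3.1.** (1) Let $R$ be the distance from $z^0$ to the dual solution. By strong convexity, the right side of (3.6) is at least $LR^2/(4\kappa)$. For fixed $v$, the worst-case error of $v$-tested paths is therefore $\Omega(LR^2N^{-4/3})$. For confined paths it is $\Omega(LR^2N^{-3/2})$.

(2) The norm of $M$ above is very large, although it does not enter $L$. If upper bounds on variables are allowed, take $\psi'(u)=\min\{u_+,\delta\}$, which comes from one variable in $[0,\delta]$. The theorem then holds with $M=I$. This is the projection problem used in the experiments of [11], with upper bounds on $K$ variables.

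### 3.2. The transfer theorem

We now compare restricted paths with the best unrestricted ones. Let $\mathcal W$ be the class of quadruples $(\phi,z^0,L,R)$, in any finite dimension, such that $L,R>0$, the function $\phi$ is convex and $L$-smooth, and

$$\phi(z)\ge\phi(z^0)+\frac L4\big(\|z-z^0\|-R\big)^2\qquad\text{whenever }\|z-z^0\|\ge R.\tag{3.7}$$

For example, (3.7) holds for large $R$ when $f(w)=\|w\|_1+\frac\sigma2\|w\|^2$, $\mathcal X=\mathbb R^n$ and $AA^T=I$. Every member of $\mathcal W$ comes from a problem (1.1): take $A=I$ and $b=0$, and let $f$ be the conjugate of $\phi$.

For each member, consider the least number of steps in which some path reaches $\phi-\phi_{\min}\le LR^2/\tau$. Let $\mathcal N(\tau)$ be the supremum of this number over $\mathcal W$, and define the lower complexity exponent

$$p=\liminf_{\tau\to\infty}\frac{\ln\mathcal N(\tau)}{\ln\tau}.$$

Define $\mathcal N_{\rm con},p_{\rm con}$ in the same way using confined paths, and $\mathcal N_{\rm suf},p_{\rm suf}$ using paths with sufficient ascent. The constant step $1/L$ shows that $p\le p_{\rm con}\le p_{\rm suf}\le1$.

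We will turn an unknown hard instance into a function that blows up whenever long steps come too close together. For the next two lemmas, assume $p>0$ and fix

$$0<\epsilon\le\tfrac1{10},\qquad 0<\alpha<(1-\epsilon)p.$$

**Lemma 5.** Let $h$ be sufficiently large and $\tau=h^{1-\epsilon}$. There is a convex $1$-smooth function $F$ with

$$F(0)=1,\qquad F(y)\ge\tfrac14\big(\|y\|-2\sqrt\tau\big)_+^2,$$

such that $\|\nabla F\|\ge1/(8\sqrt\tau)$ at every point reachable from $0$ in at most $h^\alpha$ steps.

*Proof.* Put $s=\lfloor h^\alpha\rfloor$ and $\ell=\lceil\log_2\tau\rceil$. For large $h$, we have $\mathcal N(\tau)>s\ell$. Take an instance that needs more than $s\ell$ steps. Normalize it so that $L=R=1$, $z^0=0$ and $\phi_{\min}=0$. By (3.7), the set $\{\phi\le\phi(0)\}$ lies in the unit ball. In particular, $\phi(0)\le\frac12$.

Let $e_j$ be the infimum of $\phi$ over the points reachable in at most $js$ steps. Then $\frac12\ge e_0\ge\dots\ge e_\ell\ge1/\tau$, so $e_{j+1}\ge e_j/2$ for some $j<\ell$. Choose a point $\bar z$, reachable in at most $js$ steps, with

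$$e:=\phi(\bar z)\le\min\{2e_j,\phi(0)\}.$$

Then $e\ge1/\tau$ and $\|\bar z\|\le1$.

Every point $z$ reachable from $\bar z$ in at most $s$ steps has $\phi(z)\ge e/4$. On the segment from a minimizer to $z$, the value $e/4$ is attained within distance $2$ of the minimizer. Convexity gives $\|\nabla\phi(z)\|\ge e/8$. The function $F(y)=\phi(\bar z+\sqrt e\,y)/e$ now has all the stated properties. □

**The amplifiers.** Put $J=1+\lceil8/\epsilon^2\rceil$. Let $\Lambda\ge1$ be a constant, to be chosen later in terms of $J$ and $\alpha$ only. Let $\mathcal D$ be the set of powers of two in $[T^\epsilon,T]$.

For $h\in\mathcal D$, take $\tau$ and $F$ from Lemma 5, and put $\nu=1/(2\Lambda h)$. Define $E_j,B_j$ for $1\le j\le J$ by

$$B_J=T,\qquad B_j=\frac{h^2}{2^{14}\tau}E_j,\qquad E_{j+1}=\frac{\nu B_j}{2^{14}}.$$

For large $T$, we have $E_{j+1}/E_j=h^\epsilon/(2^{29}\Lambda)\ge T^{\epsilon^2/2}$, and

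$$B_j\ge2E_j,\qquad hE_j\le T,\qquad E_1\le T^{-3},\qquad h\ge64\tau.\tag{3.8}$$

Let $F_j(y)=E_jF(y/\sqrt{E_j})$. For each $h\in\mathcal D$ and each integer $0\le i<T$, introduce new variables $y_1,\dots,y_J$ and $s_2,\dots,s_J$. Put $s_1=\sqrt{E_1/\nu}\,(t-i)$ and

$$\Psi_{h,i}=\sum_{j=1}^J\chi_{E_j}\Big(F_j(y_j)+\frac\nu2(s_j)_+^2\Big)+\sum_{j=1}^{J-1}\Big[\chi_{B_j}\Big(F_j(y_j)+\frac12\big(\sqrt{B_j}-s_{j+1}\big)_+^2\Big)+\frac12(-s_{j+1})_+^2\Big].$$

A large $s_j$ switches on the $j$-th copy of the hard instance. A large value of that copy, in turn, raises $s_{j+1}$. Finally, let

$$\Phi=\Phi_0+\sum_{h,i}\Psi_{h,i}.$$

There are at most $T\log_2T$ amplifiers. By Lemma 3, each is convex and $11$-smooth as a function of all its $y_j$ and $s_j$. The sum of $E_1/\nu$ over all amplifiers is at most $1$ for large $T$. Since $\Phi_0$ is $5$-smooth, $\Phi$ is convex and $16$-smooth.

For $0\le t\le T$, the amplifiers contribute between $0$ and $T^{-1}\log_2T$ to $\partial_t\Phi$. They vanish at the origin, so Lemma 4 applies to $\Phi$. By (3.3),

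$$\sum_{h,i}\Psi_{h,i}\le2T+1\qquad\text{on }\{\Phi\le\Phi(0)\}.\tag{3.9}$$

**Lemma 6.** Consider a confined path of $\Phi$ from the origin, stopped when $t$ first exceeds $T/2$. For $h\in\mathcal D$, no run of consecutive steps has all of the following properties:

- it has at most $h^\alpha$ steps;
- its step sizes sum to at most $\Lambda h$;
- it contains $2J$ steps of length at least $h$.

*Proof.* Suppose that such a run starts at $z^{k_0}$. Let $k_1<\dots<k_{2J}$ be indices of steps of length at least $h$ in it. Consider $\Psi_{h,i}$ with $i=\lceil t^{k_0}\rceil$. Its gradient vanishes when $t\le i$ and its own variables are zero. Since $t$ increases along the path, these variables are still zero at $z^{k_0}$.

Two facts hold during the run. First, each $y_j$ is updated by

$$y_j\leftarrow y_j-a\nabla F_j(y_j)\quad\text{with some }a\in[0,2\beta_k].\tag{3.10}$$

Thus $y_j/\sqrt{E_j}$ follows a path of $F$, and Lemma 5 gives $\|\nabla F_j(y_j)\|\ge\sqrt{E_j}/(8\sqrt\tau)$.

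Second, for $j\ge2$, induction gives $s_j^{k+1}\ge(1-\nu\beta_k)s_j^k\ge0$. Since $\nu\sum\beta_k\le\frac12$, the variable $s_j$ never falls below half of any earlier value in the run.

We prove by induction on $j$ that

$$\tfrac\nu2(s_j)_+^2\ge2E_j\quad\text{at iterate }k_{2j}.\tag{3.11}$$

For $j=1$, this follows from $t^{k_2}\ge t^{k_0}+h/2\ge i+2$.

Assume (3.11). At step $k_{2j}$ we then have $a\ge h$ in (3.10), so $y_j$ moves by at least $h\sqrt{E_j}/(8\sqrt\tau)$. At one of the two iterates $k\in\{k_{2j},k_{2j}+1\}$, its norm is at least half of this. The growth of $F$ and $h\ge64\tau$ give

$$F_j(y_j^k)\ge\frac{h^2E_j}{2^{12}\tau}=4B_j.\tag{3.12}$$

Let $j<J$, and let $k'>k$ be the first index with $\beta_k+\dots+\beta_{k'-1}\ge\frac18$. Then $k'\le k_{2j+1}+1\le k_{2j+2}$. By convexity and Lemma 3, the update (3.10) multiplies $F_j$ by at least $1-2a$. Hence $F_j(y_j^l)\ge2B_j$ for $k\le l<k'$, and the switch $\chi_{B_j}$ has slope $1$ at these iterates.

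If $s_{j+1}^l\le\sqrt{B_j}/2$ at such an iterate, then $s_{j+1}$ increases by at least $\beta_l\sqrt{B_j}/4$. So $s_{j+1}$ reaches $\sqrt{B_j}/32$ no later than iterate $k'$. At iterate $k_{2j+2}$, it is still at least $\sqrt{B_j}/64$. This is (3.11) for $j+1$.

Finally, (3.12) with $j=J$ gives $\Psi_{h,i}\ge4T-2E_J>2T+1$ at some iterate. This contradicts (3.9). □

**Theorem 3.2.** For the class $\mathcal W$ and every fixed Armijo constant $c_0\in(0,1)$,

$$p_{\rm con}\ge\max\Big\{\frac23,\ \frac{1+2p}3\Big\},\qquad p_{\rm suf}\ge\max\Big\{\frac34,\ \frac{1+p}2\Big\}.$$

*Proof.* Take $H=T^{2/3}$ for confined paths, and $H=T^{1/2}$ for paths with sufficient ascent. Constants below may depend on $\epsilon,\alpha,c_0$, but not on $T$.

*Step 1: membership in $\mathcal W$.* Let $\phi$ be convex and $16$-smooth, and let $\{\phi\le\phi(0)\}$ lie in the open ball of radius $R$ about $0$. Then $\phi+8(\|z\|-R)_+^2$ belongs to $\mathcal W$ with $L=32$. It has the same minimum as $\phi$, the same confined paths from $0$, and the same paths with sufficient ascent.

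For the problems of Theorem 3.1, we can take $R=O(T)$, and the right side of (3.6) is at least $T/2$. This gives the bounds $2/3$ and $3/4$. These imply the theorem if $p\le\frac12$, so assume $p>\frac12$.

We bound the initial level set of $\Phi$. On it, $t^2+\|\xi\|^2=O(T^2)$ by (3.3). If $U$ is the value of the term $\chi_{E_j}(\cdot)$ of an amplifier, then $F_j(y_j)+\frac\nu2(s_j)_+^2\le2E_j+U$. The growth of $F$ and (3.8) give

$$\|y_j\|^2+(s_j)_+^2=O\big(h(E_j+U)\big)=O(T+TU).$$

Sum this over all stages of all amplifiers. Use (3.9) to bound the sum of the values $U$ and of the squares $(-s_j)_+^2$. We find that $R^2=O(T^2\ln T)$ is admissible.

At the point where $t=3T$ and all other variables are zero, the amplifiers add only $O(\ln T)$. Hence $\Phi-\Phi_{\min}\ge T/2$ wherever $t\le T/2$.

It therefore suffices to show that an admissible path cannot reach $t>T/2$ within

$$N:=T^{1-2\epsilon}H^{\alpha-1}$$

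steps. Indeed, $\mathcal N_{\rm con}(\tau)$ or $\mathcal N_{\rm suf}(\tau)$ then exceeds $N$ for all $\tau\ge CT\ln T$, with a suitable constant $C$. Consecutive sixth powers have ratio tending to $1$, so

$$p_{\rm con}\ge\frac{1+2\alpha}3-2\epsilon,\qquad p_{\rm suf}\ge\frac{1+\alpha}2-2\epsilon.$$

Letting $\epsilon\to0$ and $\alpha\to p$ gives the theorem.

Suppose, then, that an admissible path reaches $t>T/2$ within $N$ steps, and stop it the first time it does so. The path is confined in both cases. By Lemma 4, its steps sum to at least $T/2$, and each is shorter than $\bar H:=88T/\sqrt H$. For large $T$, we have $\bar H\le T$ and $\bar H^\alpha\le N$.

*Step 2: long steps are rare.* For each power of two $h\ge1$, let $n_h$ be the number of steps in $[h,2h)$. Put $Z=\max_hn_hh^\alpha$. Summing a geometric series gives

$$\sum_{\beta_k<x}\beta_k\le N+C_\alpha Zx^{1-\alpha}\qquad(x\ge1).\tag{3.13}$$

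We claim that $Z\le NT^\epsilon$. Suppose not, and let $h$ attain the maximum. Since $n_h\le N$ and $h^\alpha\le N$, we get $h\in\mathcal D$ and $n_h>T^\epsilon$. So there are at least $n_h/(4J)$ disjoint runs, each containing $2J$ steps in $[h,2h)$. We discard three kinds of runs.

- *Runs with more than $h^\alpha$ steps.* There are at most $N/h^\alpha<n_hT^{-\epsilon}\le n_h/(16J)$ of these.
- *Runs containing a step of length at least $2^\ell h$.* By the choice of $h$, there are at most $n_h\sum_{j\ge\ell}2^{-j\alpha}$ of these. Fix $\ell=\ell(J,\alpha)$ so that this is at most $n_h/(16J)$.
- *Remaining runs whose steps sum to more than $\Lambda h$.* By (3.13), the steps shorter than $2^\ell h$ sum to at most $C'n_hh$, with $C'=C'(J,\alpha)\ge1$. Fix $\Lambda=16JC'$. Then there are at most $n_h/(16J)$ such runs.

At least one run is left, which contradicts Lemma 6. This proves the claim. By (3.13), for every constant $C''\ge1$,

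$$\sum_{\beta_k<C''H}\beta_k=O(T^{1-\epsilon}).\tag{3.14}$$

*Step 3: the remaining steps.* For confined paths, $\bar H=88H$. Thus (3.14) covers all steps and contradicts $\sum\beta_k\ge T/2$.

For paths with sufficient ascent, Lemma 4(b) and (c) give $\|g^{k+1}-g^k\|\ge\beta_k\delta/8$ whenever $\beta_k\ge80H$. By Lemma 1(b), $\sum\|g^{k+1}-g^k\|^2=O(T)$. Since $\delta^2=1/(80H)$,

$$\sum_{\beta_k\ge80H}\beta_k^2=O(TH).$$

For a large constant $C''$, the steps of length at least $C''H$ therefore sum to at most $T/4$. Together with (3.14), this again contradicts $\sum\beta_k\ge T/2$. □

## 4. Comparison with Upper Bounds

### 4.1. Problems without the orthant

The next observation shows that the constraint $w\ge0$ is responsible for Theorem 3.1. It uses reciprocal Ritz values as step sizes, as in Fletcher [4], and we include it only for comparison.

**Proposition 4.1.** Let $f$ be quadratic and $\mathcal X=\mathbb R^n$, and let the dual condition number be $\kappa<\infty$. From any $z^0$, some path with $r_k\le1$ at every step halves the dual gap in $O(\sqrt\kappa)$ steps.

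*Proof.* The function $\phi$ is quadratic with Hessian $W=AM^{-1}A^T\succ0$. Let $\mathcal K=\operatorname{span}\{g^0,Wg^0,\dots,W^{N-1}g^0\}$ have dimension $d\le N$. Let $\hat W$ be the compression of $W$ to $\mathcal K$, with eigenvalues $\vartheta_0\ge\dots\ge\vartheta_{d-1}$. Take $\beta_k=1/\vartheta_k$.

For $k<d$, the gradient $g^k$ lies in $\mathcal K$ and equals $\prod_{i<k}(I-\hat W/\vartheta_i)g^0$. It thus lies in the span of eigenvectors of $\hat W$ with eigenvalues at most $\vartheta_k$. Hence

$$r_k=\beta_k\frac{(g^k)^TWg^k}{\|g^k\|^2}\le1.$$

The projection of $g^d$ onto $\mathcal K$ is zero, so $z^d$ minimizes $\phi$ over $z^0+\mathcal K$. It is therefore the $N$-th conjugate gradient iterate. Its gap is at most $4\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2N}$ times the initial gap. □

Without the orthant, then, the test with $v=1$ already permits the optimal order $\sqrt\kappa$. With the orthant, no fixed $v$ permits a worst-case order below $\kappa^{3/4}$.

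### 4.2. Unrestricted step sizes

For $N=2^k-1$, the silver schedule [1] uses positive steps and gives $\phi(z^N)-\phi_{\min}=O(LR^2N^{-\log_2(1+\sqrt2)})$. This holds for every convex $L$-smooth function with a minimizer within distance $R$ of $z^0$. Hence $p<0.7865$, and Theorem 3.2 yields

$$p_{\rm con}-p\ge\frac{1-p}3>0.07,\qquad p_{\rm suf}-p\ge\frac{1-p}2>0.1.$$

In particular, along a sequence $\tau\to\infty$,

$$\mathcal N_{\rm con}(\tau)\ge\tau^{0.07}\mathcal N(\tau),\qquad \mathcal N_{\rm suf}(\tau)\ge\tau^{0.1}\mathcal N(\tau).$$

So a step size rule that attains the optimal exponent on $\mathcal W$ must, on some problems, let the dual function fall below its starting value.

For general smooth convex functions, [17, Theorem 6] reports a randomized rule with expected error $O(N^{-1.3608})$ at the point of smallest gradient norm. Since $1.3608>4/3$, Remark 3.1 shows that no $v$-tested rule can match it. None of our proofs uses that result.

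## 5. Conclusion

For dual ascent without a proximal term, the acceptance condition itself limits the speed. On quadratic programs over the orthant, steps that pass the secant test with any fixed $v$, or that never decrease the dual function, need $\Omega(\kappa^{3/4})$ iterations in the worst case. On the class $\mathcal W$, sufficient ascent forfeits at least half of the attainable gain in the lower complexity exponent, and confinement forfeits at least a third. We do not claim that these bounds are sharp. Whether they persist when the subproblem contains an LQP term remains open.
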